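# How Many Images Can a Stable Convolutional Network Memorize? A Perspective from the Shallowest Patch

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks trained with a large step size are thought to resist memorization because their patches form a concentrated, low-dimensional cloud. This account leaves out the number of patches per image. We determine, up to logarithmic factors, the least sharpness at which a pooled two-layer ReLU network memorizes $n$ images of $J$ independent patches, for every log-concave patch distribution on $\mathbb R^m$. The distribution enters through one number, the half-space depth $p$ of the shallowest patch in a typical image. At step size $\eta$, stable networks fit every labeling of up to about $(Jp)^{-1}(\eta p)^{-2m/(m+3)}$ images, and beyond this size they all generalize. The capacity is at least $(J/\eta)^{2m/(m+3)}$, so large images defeat stability however concentrated their patches are. It is also affine invariant, so it does not depend on the effective dimension of the patch cloud.

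## 1. Introduction

Liang et al. (2026a) explain the success of patch-based architectures through the geometry of the patch cloud. They study a two-layer network with shared filters and average pooling, at parameters where gradient descent is stable. If every image has a patch that a hyperplane separates from all other patches, a stable network can memorize. If the patches are low-dimensional projections of spherical data, stable networks generalize, at a rate that improves with the ambient dimension. The authors conclude that the effective dimension of the patches is the decisive variable.

Their positive result fixes the image size and lets the sample size grow. A pooled network, however, needs only one patch of an image to store its label, and a larger image offers more extreme patches to choose from. How many images of a given size can a stable network memorize?

We answer this question for all log-concave patch distributions. Let $p$ be the $1/J$-quantile of the half-space depth of a patch. The output bias forces the top Hessian eigenvalue to be at least $1$. Up to logarithmic factors, memorizing $n$ random labels raises it by

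$$\Gamma=p\,(nJp)^{\frac{m+3}{2m}}.\tag{1}$$

Theorem 4.1 proves both the upper and the lower bound. Theorem 4.2 shows that $\Gamma\approx1/\eta$ is also the threshold for generalization.

For Gaussian patches, $\Gamma\approx n^{(m+3)/(2m)}/J$. Polynomially many Gaussian images can therefore be memorized with sharpness tending to its minimum value $1$, although only polylogarithmically many of them have a patch that a hyperplane can isolate (Raynaud, 1970). This remains true when almost all the patch variance lies along one direction.

## 2. Related Work

**Stability and implicit regularization.** Mulayoff et al. (2021) and Nacson et al. (2023) bound a weighted path norm by the sharpness. Qiao et al. (2024) show that interpolating noise on a one-dimensional grid requires sharpness of order $n^2$, which is the power of $n$ in (1) for $m=1$. Liang et al. (2025; 2026c) identify rarely active neurons as the failure mode and relate it to half-space depth. Liang et al. (2026a;b) extend these ideas to convolutions. Their generalization bound has constants that depend on the image dimension, and their interpolant needs an exposed patch in each image. Neither result locates the transition.

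**Memorization by convolutional networks.** Nguyen & Hein (2018) and Dirksen et al. (2026) bound the network size needed to interpolate. We leave the width free and constrain the curvature.

**Approximation and discrepancy.** The exponent $(m+3)/(2m)$ is familiar from the approximation of zonoids and shallow networks (Bourgain et al., 1989; Bach, 2017). Our lower bound linearizes the ReLU dictionary piecewise, following Siegel & Xu (2024). Our construction averages finite differences over half-spaces, an idea of Chazelle et al. (1995).

**Caps of convex bodies.** We use a log-concave version of the regions of Macbeath (1952) and the cap coverings of Bárány & Larman (1988), together with the pairing of caps and polar cells in Arya et al. (2022). Sharpness also requires an $L^2$ bound on the overlap of caps. We have not seen this bound stated, and prove it in Lemma A.3.

## 3. One Patch per Image Can Store Its Label

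**Setup.** Image $x_i$ consists of patches $z_{i1},\dots,z_{iJ}\in\mathbb R^m$. All $nJ$ patches are independent with law $\mu$, which has a log-concave density and satisfies $\mathbb E\|z\|^2\le1$. An example is $x_i\sim\mathcal N(0,I_d/d)$ cut into $J=d/m$ disjoint patches.

With $\phi(t)=\max\{t,0\}$, the sparsely connected network (SCN) and its loss are

$$f_\theta(x_i)=\beta+\sum_{k=1}^K\frac{v_k}{J}\sum_{j=1}^J\phi(w_k\cdot z_{ij}-b_k),\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$

We consider parameters for which no training patch lies on the boundary of a filter. The *sharpness* is $\lambda(\theta)=\lambda_{\max}(\nabla^2\mathcal L(\theta))$. A parameter is *below the edge of stability* (BEoS) if $\lambda(\theta)\le2/\eta$.

**Definition 3.1 (Depth of the shallowest patch).** Let $D(z)$ be the infimum of $\mu(H)$ over half-spaces $H\ni z$. Set

$$W(q)=\mu\{D\le q\},\qquad p=\inf\{q:W(q)\ge1/J\},\qquad N=nJp .$$

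Since $W(q)\ge q$, we have $p\le1/J$. Invertible affine maps leave $p$ unchanged.

**Where the formula comes from.** The following count is informal. A typical image has a patch of depth about $p$. These patches are covered by about $1/(Jp)$ half-spaces of mass $p$, each holding $N$ training patches. Fitting arbitrary values at $N$ points of a unit region in $\mathbb R^m$ takes total ReLU weight $N^{(m+3)/(2m)}$. A filter in such a half-space fires on a fraction $Jp$ of the images. Because of pooling, its squared gradient on those images is only $1/J$ per unit of weight. Each unit of weight thus costs $p$. This gives (1), provided the costs of different half-spaces do not add up.

## 4. The Shallowest Patch Determines the Stable Capacity

Write $L=\log(nJ)$. For a sufficiently large constant $C_0=C_0(m)$, we work in the range

$$J\ge C_0,\qquad \min\{J,\;n(Jp)^2\}\ge L^{C_0}.\tag{2}$$

### 4.1. Matching Bounds on the Sharpness of Memorization

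**Theorem 4.1 (Least sharpness).** *Assume (2). With probability at least $1-1/(nJ)$ over the patches, both statements hold.*

*(a) Every $y\in[-1,1]^n$ is interpolated by an SCN of width at most $2n$ with $\lambda(\theta)\le1+L^{C_0}\Gamma$.*

*(b) For all but a fraction $1/(nJ)$ of the labelings $y\in\{\pm1\}^n$, every SCN of any width satisfies*

$$2\mathcal L(\theta)\ \ge\ 1-\frac{10}{L}-L^{C_0}\,\frac{\lambda(\theta)-1}{\Gamma}.$$

The proofs are in Appendices B and C. A sharpness budget slightly above $\Gamma$ fits all labels exactly. A budget slightly below it fits random labels hardly better than the zero function does.

### 4.2. Memorization and Generalization Share One Threshold

Let $\bar f$ be $f$ clipped to $[-1,1]$. Its generalization gap is the absolute difference between its population and training mean squared errors.

**Theorem 4.2 (Stable capacity).** *Assume (2) and $0<\eta\le1$, and put*

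$$n_\star=\frac1{Jp}\Big(\frac1{\eta p}\Big)^{\frac{2m}{m+3}} .$$

*There is $C_1=C_1(m)$ with the following properties.*

*(a) If $n\le n_\star/L^{C_1}$, then with probability at least $1-1/(nJ)$ every $y\in[-1,1]^n$ has a BEoS interpolant.*

*(b) If $n\ge L^{C_1}n_\star$, then for i.i.d. examples with any conditional law of labels in $[-1,1]$,*

$$\mathbb E\sup_{\theta\ \mathrm{BEoS}}\mathrm{GenGap}(\bar f_\theta)\le C_1\sqrt{(\log L)/L}.$$

The proof is in Appendix D. There we also check that $n_\star$ lies polynomially far inside the range (2) when $\eta\ge1/J$. For independent random signs, the interpolant in (a) has gap at least $1$.

### 4.3. Same Covariance, Different Capacity

The table lists three examples at a fixed step size. The last three columns omit logarithmic factors.

| Patch law, up to an affine map | $W(q)\asymp$ | $p$ | $n_\star$ | $n_\star$ for $m=9$ |
|---|---|---|---|---|
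| Gaussian | $q\log^{(m-1)/2}(1/q)$ | $J^{-1}$ | $J^{\frac{2m}{m+3}}$ | $J^{1.5}$ |
| Uniform on a cube | $q\log^{m-1}(1/q)$ | $J^{-1}$ | $J^{\frac{2m}{m+3}}$ | $J^{1.5}$ |
| Uniform on a ball | $q^{2/(m+1)}$ | $J^{-\frac{m+1}2}$ | $J^{\frac{3(m+1)^2}{2(m+3)}-1}$ | $J^{11.5}$ |

The second column follows from the depths. These are $\mathbb P(\mathcal N(0,1)>\|z\|)$ for the standard Gaussian, of order $\prod_a\min\{z_a,1-z_a\}$ for the unit cube, and of order $(1-\|z\|)^{(m+1)/2}$ for the unit ball.

Every row can be given any positive definite covariance of trace at most $1$. The principal components of the patch cloud therefore do not determine the capacity, and changing them by a linear map does not affect it. Moreover, $p\le1/J$ gives $n_\star\ge(J/\eta)^{2m/(m+3)}$. Up to logarithms, no log-concave law resists memorization better than the Gaussian.

## 5. Discussion

Pooling lets a network choose which patch of each image to use, and it can choose the one that is cheapest to fit. Stable memorization is thus governed by the outermost $1/J$ of the patch distribution. Statistics of the bulk, such as explained variance, miss this layer.

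There is no conflict with Theorem 5.4 of Liang et al. (2026a), which concerns bounded predictors at a fixed image size. For the Gaussian counterpart of their data, our results show that the sample size at which stability starts to help grows polynomially with the ambient dimension.

The results have three limitations. The patches are independent, which excludes overlapping windows. The logarithmic factors have exponents that depend on $m$, so the statements concern fixed $m$ and large $J$. Finally, we show that stable memorizing minima exist, and do not show that gradient descent reaches them. A low effective dimension may still protect a network by slowing optimization, but that would be a mechanism other than stability.

## A. Geometry of Log-Concave Patch Distributions

Constants $c,C>0$ depend only on $m$, and $\asymp$ hides such constants. We write $X\lessapprox Y$ for $X\le L^CY$. The constant $C_0$ is chosen last. Thus $L$ is large, and $J$ and $N\le n$ exceed every power of $L$ that appears. "With high probability" means with failure probability at most $C(nJ)^{-2}$.

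We use affine coordinates in which $\mu$ has mean zero and identity covariance. The original coordinates matter only in Section B.3. Let $\rho$ be the upper semicontinuous density of $\mu$. We use three standard facts.

- **(F1)** An isotropic log-concave density is at least $c$ on the ball of radius $c$, and at most $Ce^{-c\|x\|}$ everywhere (Lovász & Vempala, 2007; Kim & Samworth, 2016). In particular, $\mu\{\rho\le\tau\}\le\sqrt\tau\int\sqrt\rho\le C\sqrt\tau$.
- **(F2)** A half-space containing the barycenter of a log-concave law has mass at least $1/e$. Marginals, their tail functions, and restrictions to half-spaces are log-concave (Lovász & Vempala, 2007).
- **(F3)** The depth $D$ is continuous and quasi-concave, and vanishes at infinity (Donoho & Gasko, 1992).

### A.1. Local Coordinates

Put $\gamma=1/(4m^{3/2})$.

**Lemma A.1.** *Each $z$ in the interior of the support has a centered ellipsoid $E_z$, with norm $|\cdot|_z$ and dual norm $|\cdot|_z^*$, and a vector $\xi_z$ with $|\xi_z|_z^*\le1$, with the following properties. Write*

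$$\kappa(z)=\rho(z)\operatorname{vol}E_z,\qquad T_z=\{z+u:\ \xi_z\cdot u+\gamma|u|_z\ge-1\}.$$

*(i) $e^{-1}\le\rho(z+u)/\rho(z)\le e$ for $u\in E_z$.*

*(ii) $\xi_z\cdot u+2\gamma|u|_z\le\max\{1,\log(\rho(z)/\rho(z+u))\}$ for all $u$.*

*(iii) If $|z'-z|_z\le1/8$, then $|\cdot|_{z'}\asymp|\cdot|_z$.*

*(iv) $\rho(z+u)\le C\rho(z)e^{-\gamma|u|_z}$ on $T_z$, and $\kappa(z)/(2e)\le D(z)\le\mu(T_z)\le C\kappa(z)$.*

*Proof.* The function $V(u)=\log(\rho(z)/\rho(z+u))$ is convex and vanishes at $0$. Let $A=\{V\le1\}$ and $M_z=A\cap(-A)$. By John's theorem, choose $E_z\subset M_z\subset\sqrt m\,E_z$. On $M_z$ we have $-1\le-V(-u)\le V(u)\le1$, which gives (i).

John's theorem for the polar body gives a point $\xi_z$ and a centered ellipsoid $F$ with $\xi_z+F\subset A^\circ\subset\xi_z+mF$. Since $0\in A^\circ$,

$$M_z^\circ=\operatorname{conv}(A^\circ\cup-A^\circ)\subset A^\circ-A^\circ\subset2mF .$$

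Hence $\xi_z+M_z^\circ/(2m)\subset A^\circ$. This gives (ii) for $u\in A$. If $1<V(u)<\infty$, apply it to $u/V(u)\in A$. Also $\xi_z\in A^\circ\subset E_z^\circ$.

Suppose $z'-z\in M_z/2$ and $u\in M_z$. Then $\rho(z'\pm u/2)\ge\rho(z)/e\ge\rho(z')/e^2$. By log-concavity, $M_z/4\subset M_{z'}$. If $z'-z\in M_z/8$, it follows that $z-z'\in M_{z'}/2$, so the roles can be exchanged. This proves (iii).

On $T_z$, (ii) gives $\gamma|u|_z\le1+\max\{1,V(u)\}$. Thus $V(u)\ge\gamma|u|_z-1$ when $\gamma|u|_z>2$. For the remaining $u$, use $V(u)\ge-|u|_z$, which follows from convexity and $V(-u/|u|_z)\le1$. This proves the density bound, and integration gives $\mu(T_z)\le C\kappa(z)$. Finally,

$$\{z+u:\ w\cdot u\ge-1\}\subset T_z\quad\text{whenever }|w-\xi_z|_z^*\le\gamma ,\tag{3}$$

so $D(z)\le\mu(T_z)$. Every half-space containing $z$ contains half of $z+E_z$, which gives the lower bound on $D(z)$. □

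**Lemma A.2.** *There is $c_1>0$ such that $W(c_1q)\le(1-c_1)W(q)$ for all $0<q<1/e$. Consequently $W(tq)\le Ct^cW(q)$ for $0<t\le1$.*

*Proof.* Fix a unit vector $x$. By (F2) and (F3), the set $\{t\ge0:D(tx)\le q\}$ is a half-line $[s,\infty)$, and $z=sx$ has depth $q$. Let $\sigma>0$ be the largest number with $\rho(z+\sigma x)\ge\rho(z)/e$.

For $0\le t\le\sigma/2$, the set $z+tx+E_z/2$ lies in the convex hull of $z+E_z$ and $z+\sigma x$. The density there is at least $\rho(z)/e$. Hence $D(z+tx)\ge c\kappa(z)\ge cq$.

For all $t\ge0$ we have $\rho(z)\ge\min\{\rho(0),\rho(z+tx)\}\ge c\rho(z+tx)$ by (F1). For $t>\sigma$, log-concavity gives $\rho(z+tx)\le\rho(z)e^{-t/\sigma}$. Therefore

$$\int_s^\infty\rho(tx)t^{m-1}dt\le C\rho(z)\,\sigma(s+\sigma)^{m-1}\le C\int_s^{s+\sigma/2}\rho(tx)t^{m-1}dt .$$

Integrating over $x$ gives $\mu\{cq\le D\le q\}\ge cW(q)$. This is the first claim, and the second follows by iteration. □

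### A.2. A Net of Caps and Its Overlap

Lemma A.2 implies $p\ge J^{-C}$. Since $W(p/2)<1/J\le W(p)$, it also gives a constant $a$ such that $q_\pm=L^{\pm a}p$ satisfy

$$W(q_-)\le\frac1{JL},\qquad W(q_+)\ge\frac{L^2}J.\tag{4}$$

Put $q_0=q_-/L$ and $\Omega=\{\rho\ge(p/(nJ))^6\}$. By (F1), $\Omega$ is a convex body inside the ball of radius $CL$, and $\mu(\Omega^c)\le C(p/(nJ))^3$. With high probability it contains every patch.

If $\kappa(z)\ge q_0$, then $z+E_z\subset\Omega$. Indeed, $\kappa(z)\le e\,\mu\{\rho\le e\rho(z)\}\le C\sqrt{\rho(z)}$, so $\rho(z)\ge cq_0^2$.

Choose a maximal family of points $z_l$ with $\kappa(z_l)\ge q_0$ whose *cores* $U_l=z_l+E_{z_l}/8$ are disjoint. It has at most $C/q_0$ members. Write $E_l,\xi_l,\kappa_l,|\cdot|_l$ for the objects at $z_l$, and put $T_l=T_{z_l}\cap\Omega$.

If $\kappa(z)\ge q_0$, then $z+E_z/8$ meets some $U_l$, and we *assign* $z$ to that $l$. Lemma A.1 at a common point gives

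$$|\cdot|_z\asymp|\cdot|_l,\qquad|z-z_l|_l\le C,\qquad\rho(z)\asymp\rho(z_l),\qquad\kappa(z)\asymp\kappa_l.\tag{5}$$

In particular, the points assigned to $l$ have mass at most $C\kappa_l$. Lemma A.1(ii) also gives

$$\xi_l\cdot u+2\gamma|u|_l\le CL\ \text{ for }z_l+u\in\Omega,\qquad z_l+E_l\subset T_l\subset z_l+CL\,E_l.\tag{6}$$

A point can lie in polynomially many of the $T_l$. The next lemma shows that they are nevertheless almost orthogonal.

**Lemma A.3 (Overlap).** *For every $g\ge0$ and all real $t_l$,*

$$\sum_l\frac1{\kappa_l}\Big(\int_{T_l}g\,d\mu\Big)^2\lessapprox\int g^2d\mu,\qquad\int\Big(\sum_lt_l\mathbf 1_{T_l}\Big)^2d\mu\lessapprox\sum_lt_l^2\kappa_l.$$

*Moreover,*

$$\sum_l\frac1{\kappa_l}\lessapprox\frac1{Jp^2}.\tag{7}$$

*Proof.* Let $h(w)=\max_{x\in\Omega}w\cdot x$. For $L_1=C'L$ with $C'$ large, define

$$\Omega_w=\{x\in\Omega:\ w\cdot x\ge h(w)-L_1\},\qquad Q_l=\{w:|w-\xi_l|_l^*\le\gamma\}.$$

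For $w\in Q_l$ and $z_l+u\in\Omega$, (6) gives $-2|u|_l\le w\cdot u\le CL-\gamma|u|_l$. Hence $0\le h(w)-w\cdot z_l\le CL$, and

$$U_l\subset T_l\subset\Omega_w\subset z_l+CL\,E_l .$$

So each $U_l$ with $w\in Q_l$ fills at least a fraction $(CL)^{-m}$ of $\Omega_w$. The cores are disjoint, so $w$ lies in at most $(CL)^m$ of the $Q_l$.

We have $\operatorname{vol}Q_l\asymp1/\operatorname{vol}E_l$. Also $\|w\|\le e^{CL}$ on $Q_l$, because $E_l$ has volume at least $cq_0$ and diameter at most $CL$. Thus, for square-integrable $G\ge0$ supported on $\Omega$,

$$\sum_l\frac{(\int_{T_l}G\,dx)^2}{\operatorname{vol}E_l}\lessapprox\int_{\|w\|\le e^{CL}}\Big(\int_{\Omega_w}G\,dx\Big)^2dw.\tag{8}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge\mathbf 1_{[0,1]}$ on $[0,\infty)$ and with its first $m$ moments zero. The moments can be cancelled on the negative axis, which will correspond to points outside $\Omega$. They ensure that $\int|\hat\chi(s)|^2|s|^{1-m}ds<\infty$.

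Write $w=R\vartheta$ with $\|\vartheta\|=1$, and put $\delta=L_1/R$. Fourier inversion gives

$$\int_{\Omega_w}G\le\int\chi\Big(\frac{h(\vartheta)-\vartheta\cdot x}\delta\Big)G(x)\,dx\le\int|\hat\chi(s)|\,|\hat G(s\vartheta/\delta)|\,ds .$$

By Cauchy–Schwarz, the square of this is at most $C\int|\hat G(s\vartheta/\delta)|^2|s|^{m-1}ds$. By polar coordinates and Plancherel, its integral over $\vartheta$ is at most $C\delta^m\|G\|_2^2$. Integrate against $R^{m-1}dR$ over $1\le R\le e^{CL}$. For $R\le1$, use $(\int G)^2\le\operatorname{vol}(\Omega)\|G\|_2^2$. This shows that (8) is $\lessapprox\|G\|_2^2$.

Now split the indices into $CL$ classes, in each of which $\rho(z_l)\asymp\rho_*$ for some number $\rho_*$. For one class, take $G=g\rho$ on the union of its $T_l$ and $G=0$ elsewhere. Lemma A.1(iv) gives $\|G\|_2^2\le C\rho_*\int g^2d\mu$, while $\operatorname{vol}E_l\asymp\kappa_l/\rho_*$. Summing over classes proves the first inequality. The second follows from it by Cauchy–Schwarz with $g=\sum_l|t_l|\mathbf 1_{T_l}$.

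By (3) and Lemma A.1(iv), each $T_{z_l}$ contains a half-space of mass exactly $q_0/6$. This half-space lies in $\{D\le q_0\}$, and at least half of its mass lies in $\Omega$. Taking $g=\mathbf 1\{D\le q_0\}$ gives $q_0^2\sum_l1/\kappa_l\lessapprox W(q_0)\le1/J$, which is (7). □

## B. Proof of Theorem 4.1(a)

### B.1. Every Image Has an Isolated Shallow Patch

By Lemma A.2 and (4), the band $\{c_1q_+<D\le q_+\}$ has mass at least $c_1L^2/J$. Let $\mathcal I$ be the set of indices to which its points are assigned, and let $U=\bigcup_{l\in\mathcal I}U_l$. By (5) and (7),

$$\kappa_l\asymp q_+\ \ (l\in\mathcal I),\qquad|\mathcal I|\lessapprox\frac1{Jp},\qquad cL^2\le J\mu(U)\lessapprox1 .$$

For a suitable $N'=L^CN$, Chernoff bounds give two properties with high probability. Every image has between $cL^2$ and $N'$ patches in $U$. Every $U_l$ with $l\in\mathcal I$ contains at most $N'$ patches.

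Put $\varepsilon=(4N')^{-1/m}/16$. Call a patch *isolated* if it lies in $z_l+E_l/16$ for some $l\in\mathcal I$ and no other training patch is within $|\cdot|_l$-distance $\varepsilon$ of it.

Fix an image. Condition on the other images and on the number $X$ of its patches in $U$, subject to the bounds above. These $X$ patches are independent with law $\mu(\cdot\mid U)$. Any $2N'$ balls of radius $\varepsilon$ cover at most half the volume of $z_l+E_l/16$. By Lemma A.1(i), each of the $X$ patches is therefore isolated with probability at least $c$.

Moving one patch changes the number of isolated patches by at most $C$, since isolated patches are $\varepsilon$-separated. By McDiarmid's inequality, the image has none with probability at most $e^{-cX}\le e^{-cL^2}$. With high probability we can therefore choose one isolated patch in each image, which we call its *anchor*.

### B.2. Bumps Built from Rarely Active Filters

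Let $M=\lceil L^2\rceil$ and

$$\psi(s)=4^{-M}\sum_{j=-M}^M(-1)^j\binom{2M}{M+j}\,\phi(1-|s-j|).$$

This function is supported on $[-M-1,M+1]$. It is a combination of the ReLUs $\phi(s-j)$ with $|j|\le M+1$, and the absolute values of the coefficients sum to at most $4$. Its Fourier transform is

$$\hat\psi(\omega)=\sin^{2M}(\omega/2)\,\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2.$$

The frequencies $|\omega-\pi|\le M^{-1/2}$ give $\|\psi\|_2^2\ge cM^{-1/2}$.

Fix $l\in\mathcal I$, and use coordinates $u$ in which $z_l+E_l$ is the unit ball. Let $r=\gamma\varepsilon/M^2$. Let $w=\xi_l+\gamma g/M$, where $g$ is a standard Gaussian vector conditioned on $\|g\|\le M$. Define

$$B_l(u,u')=\frac1{r\|\psi\|_2^2}\,\mathbb E_w\!\int\psi\Big(\frac{w\cdot u-t}r\Big)\psi\Big(\frac{w\cdot u'-t}r\Big)dt=\frac{\int\hat\psi(\omega)^2\,\mathbb E_we^{i\omega w\cdot(u-u')/r}\,d\omega}{\int\hat\psi(\omega)^2\,d\omega}.$$

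Then

$$B_l(u,u)=1,\qquad|B_l(u,u')|\le e^{-M}\quad\text{if }\|u-u'\|\ge\varepsilon.\tag{9}$$

Indeed, $\hat\psi(\omega)^2\le2^{-4M}$ for $|\omega|\le1$. For $|\omega|>1$, the expectation has modulus at most $e^{-M^2/2}+Ce^{-M^2/4}$, where the second term accounts for the conditioning.

Let $I_l$ be the set of images whose anchor lies in $U_l$, and let $u_i$ be these anchors. For $\alpha\in\mathbb R^n$, put $F_l=\sum_{i\in I_l}\alpha_iB_l(\cdot,u_i)$, viewed as a function of the patch. By (9), the matrix of the map

$$\alpha\mapsto\Big(\sum_j\sum_lF_l(z_{ij})\Big)_{i\le n}$$

differs from the identity by at most $Je^{-M}\le1/(2n)$ in each entry. Hence every $y\in[-1,1]^n$ is the image of some $\alpha$ with $\|\alpha\|_\infty\le2$.

We next bound the ReLU weight of $F_l$. Let $a_l(w,t)=\sum_{i\in I_l}\alpha_i\psi((w\cdot u_i-t)/r)$, so that

$$F_l(u)=\frac1{r\|\psi\|_2^2}\,\mathbb E_w\!\int a_l(w,t)\,\psi\Big(\frac{w\cdot u-t}r\Big)dt .$$

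The function $a_l$ vanishes for $|t|>1/4$. By (9), $\mathbb E_w\int a_l^2\,dt\le8r\|\psi\|_2^2|I_l|$. Expanding $\psi$ writes $F_l$ as a signed mixture of functions $\phi(w\cdot u-t')$ with $|t'|\le1$. By Cauchy–Schwarz, its total weight is at most

$$\frac4{r^2\|\psi\|_2^2}\,\mathbb E_w\!\int|a_l|\,dt\ \lessapprox\ r^{-3/2}|I_l|^{1/2}\ \lessapprox\ N^{\frac{m+3}{2m}}.\tag{10}$$

By (3) and (6), each of these ReLUs vanishes on $\Omega\setminus T_l$ and is at most $CL$ on $T_l$.

Richter's theorem (1957) states that the integrals of $d$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $d$ atoms, chosen from any set of full measure. Apply it to the absolute value of the combined mixture. The functions are the $n$ signed pooled outputs and the indicators of the at most $n$ indices $l$ in use. ReLUs whose boundary meets a patch form a null set and can be excluded.

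We obtain at most $2n$ affine functions $\ell_k$ and coefficients $c_k$ with

$$\sum_kc_k\sum_j\phi(\ell_k(z_{ij}))=y_i\quad\text{for all }i.$$

For each $l$, the coefficients belonging to $l$ still obey (10).

### B.3. The Sharpness of the Interpolant

Return to the original coordinates, where patches in $\Omega$ have norm at most $CL$ because $\mathbb E\|z\|^2\le1$. Set

$$\beta=0,\qquad v_k=\operatorname{sign}(c_k)\sqrt{J|c_k|},\qquad w_k\cdot z-b_k=\sqrt{J|c_k|}\,\ell_k(z).$$

This network interpolates. Let $Z_{il}$ count the patches of image $i$ in $T_l$, for $l\in\mathcal I$. If filter $k$ belongs to $l$, then

$$\|\nabla_{(v_k,w_k,b_k)}f_\theta(x_i)\|\le CL\sqrt{|c_k|/J}\;Z_{il}.$$

The residuals vanish, so (10) gives

$$\lambda(\theta)=\max_{\|t\|=1}\frac1n\Big\|\sum_it_i\nabla f_\theta(x_i)\Big\|^2\le1+\frac{L^C}{nJ}\,N^{\frac{m+3}{2m}}\,\|Z\|_{\rm op}^2.\tag{11}$$

The rows $Z_i$ are independent. For a unit vector $t\in\mathbb R^{\mathcal I}$, Lemma A.3 gives

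$$\mathbb E(t\cdot Z_i)^2\le J\int\Big(\sum_lt_l\mathbf 1_{T_l}\Big)^2d\mu+J^2\sum_{l\in\mathcal I}\mu(T_l)^2\lessapprox Jp .$$

Thus $\|\mathbb EZ^\top Z\|_{\rm op}\lessapprox N$. Each $Z_{il}$ is binomial with mean $\lessapprox1$. With high probability, therefore, $\|Z_i\|^2\lessapprox|\mathcal I|\lessapprox1/(Jp)\le N$ for all $i$, where the last step uses (2).

The matrix Chernoff bound (Tropp, 2012) states that a sum $S$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, satisfies

$$\mathbb P(\|S\|\ge s)\le d\,(e\|\mathbb ES\|/s)^{s/R}.$$

Apply it to the matrices $Z_iZ_i^\top$, truncated at the bound just obtained. It gives $\|Z\|_{\rm op}^2\lessapprox N$ with high probability. Since $N/(nJ)=p$, (11) yields $\lambda(\theta)-1\lessapprox\Gamma$. None of the events used depends on $y$. □

## C. Proof of Theorem 4.1(b)

### C.1. Sampling Estimates

Let $\mathcal B$ consist of the Boolean combinations of three half-spaces, a class of VC dimension at most $C$. Write $|S|$ for the number of training patches in $S$, and $Z_i(S)$ for the number from image $i$. With high probability, all $S\in\mathcal B$ satisfy

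$$\tfrac12nJ\mu(S)-CL\le|S|\le2nJ\mu(S)+CL,\qquad\sum_i\Big(Z_i(S)-\frac{|S|}n\Big)^2\le CL^2|S|.\tag{12}$$

The first bound is the relative deviation inequality for VC classes (Boucheron et al., 2005, Theorem 5.1).

For the second, condition on the unordered set of patches. Its division into images is uniformly random, and $\mathcal B$ cuts out at most $(nJ)^C$ subsets of it. Bernstein's inequality for sampling without replacement gives $|Z_i(S)-|S|/n|\le C(\sqrt{L|S|/n}+L)$ for all $i$ and $S$. If $|S|\ge n$, square and sum. Otherwise use $\sum_iZ_i(S)^2\le|S|\max_iZ_i(S)$.

By (4), with high probability at most $2n/L$ images have a patch of depth at most $q_-$. Let $\mathcal E$ be the event that this holds, that (12) holds, and that all patches lie in $\Omega$.

### C.2. Sharpness Controls a Weighted Norm

Call a nonconstant affine function $\ell$ *normalized* if

$$q(\ell):=\mu\{\ell>0\}\ge q_-\qquad\text{and}\qquad\mathbb E_\mu[\ell\mid\ell>0]=1 .$$

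Write $q=q(\ell)$. By (F2), the function $t\mapsto\mu\{\ell>t\}$ is log-concave, equals $q$ at $0$, and is at least $q/e$ at $1$. Hence

$$\mu\{|\ell|\le\zeta\}\le q(e^\zeta-e^{-\zeta})\le3q\zeta\qquad(0\le\zeta\le1).\tag{13}$$

Each nonconstant filter that is active on mass at least $q_-$ has the form $w_k\cdot z-b_k=s_k\ell_k(z)$, with $s_k>0$ and $\ell_k$ normalized. Summing over these filters, define

$$\|\theta\|_\mu=\sum_k|v_k|\,s_k\,q(\ell_k)^2.$$

**Lemma C.1.** *On $\mathcal E$, for all labels and all $\theta$, we have $\|\theta\|_\mu\le C(\lambda(\theta)-1)$.*

This is a variant of Theorem 5.3 of Liang et al. (2026a) without its residual term.

*Proof.* Let $\hat e_k$ and $\hat q_k$ be the mean activation and the firing frequency of filter $k$ on the training patches. The output is affine in $(v,\beta)$, and locally affine in $(b,\beta)$. Each of the two corresponding principal submatrices of the Hessian is therefore an average of outer products of gradients. Its top eigenvalue is at least the squared norm of the mean gradient. Thus

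$$\lambda(\theta)\ge1+\sum_k\hat e_k^2,\qquad\lambda(\theta)\ge1+\sum_kv_k^2\hat q_k^2 .$$

By Cauchy–Schwarz, $\sum_k|v_k|\hat e_k\hat q_k\le\lambda(\theta)-1$. Applying (12) to $\{\ell_k>1\}$ gives $\hat e_k\ge cs_kq(\ell_k)$ and $\hat q_k\ge cq(\ell_k)$. □

### C.3. All Filters Lie Near a Small Subspace

For normalized $\ell$, define $\Phi(\ell)\in\mathbb R^n$ by

$$\Phi(\ell)_i=\frac1{Jq(\ell)^2}\sum_j\phi(\ell(z_{ij})).$$

**Lemma C.2.** *On $\mathcal E$ there is a subspace $\mathcal V\subset\mathbb R^n$ of dimension at most $4n/L$, depending only on the patches, with two properties. It contains $\mathbf 1$ and the output vector of every filter active on mass less than $q_-$. The orthogonal projection $P$ onto $\mathcal V^\perp$ satisfies $\|P\Phi(\ell)\|\lessapprox n/\Gamma$ for every normalized $\ell$.*

*Proof.* **The subspace.** Put $\zeta_l=L^bN^{-1/m}\kappa_l/p$, with a constant $b$ chosen below. Give affine functions the norm $\|\ell\|_l=\sup_{z_l+E_l}|\ell|$. Whenever $\zeta_l<1/2$, choose a $\zeta_l/L^2$-net of the unit sphere of this $(m+1)$-dimensional space. It has at most $(CL^2/\zeta_l)^m$ elements.

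Let $\mathcal V$ be spanned by $\mathbf 1$, the coordinate vectors of the images with a patch of depth at most $q_-$, and all vectors

$$\Big(\sum_j\ell'(z_{ij})\,\mathbf 1\{\ell_0(z_{ij})>0\}\Big)_{i\le n},$$

where $\ell'$ is affine and $\ell_0$ belongs to one of the nets. By (7) and $p\lessapprox\kappa_l$, the last group spans a space of dimension at most

$$C L^{(2-b)m}N\sum_l(p/\kappa_l)^m\le L^{C-bm}\,\frac N{Jp}=L^{C-bm}\,n .$$

Here $C$ does not depend on $b$, so we can choose $b$ to make this at most $n/L$. A filter active on mass less than $q_-$ fires only on patches of depth less than $q_-$. Its output vector therefore lies in $\mathcal V$.

**Locating a filter.** Fix a normalized $\ell$. Let $H=\{\ell>0\}$ and $q=q(\ell)$. Let $z$ be the barycenter of $\mu(\cdot\mid H)$, so that $\ell(z)=1$. Let $\|\cdot\|_H$ be the Euclidean norm in which this conditional law has identity covariance.

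By (F1), the $\|\cdot\|_H$-ball of radius $c$ around $z$ lies in $H$ and has mass $\asymp q$, and $\rho\asymp\rho(z)$ on it. Moreover,

$$\rho(z+u)\le C\rho(z)e^{-c\|u\|_H}\qquad\text{for }z+u\in H.\tag{14}$$

By log-concavity, the set $M_z$ from Lemma A.1 contains a $\|\cdot\|_H$-ball of radius $c$. If $u\in M_z$, then one of $z\pm u$ lies in $H$, so (14) gives $\|u\|_H\le C$. Hence $\|\cdot\|_H\asymp|\cdot|_z$ and $\kappa(z)\asymp q$.

It follows that $z$ lies in $\Omega$ and is assigned to some $l$ with $\kappa_l\asymp q$. Since $\ell(z)=1$ and $\ell>0$ on the ball above, (5) gives $\|\ell\|_l\le C$. If $x\in\Omega$ and $\ell(x)\ge-1$, then $(x+2z)/3\in\Omega\cap H$. By (14) and (5),

$$\Omega\cap\{\ell\ge-1\}\subset z_l+CL\,E_l.\tag{15}$$

**Linearizing it.** Write $\zeta=\zeta_l$, and first suppose $\zeta<1/2$. By (15), a positive multiple $\ell_0$ of a net element satisfies $|\ell-\ell_0|\le\zeta$ on $\Omega\cap\{\ell\ge-1\}$. In particular, $\ell_0(z)>0$, and $\ell_0<0$ on $\Omega\cap\{\ell=-1\}$. Following segments from $z$ shows that $\ell_0<0$ on $\Omega\cap\{\ell<-1\}$ as well. On $\Omega$, the remainder

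$$R=\phi(\ell)-\ell\,\mathbf 1\{\ell_0>0\}$$

therefore takes values in $[0,\zeta]$ and vanishes outside $\{|\ell|\le\zeta\}$.

By (12) and (13), this slab contains at most $6nJq\zeta+CL\lessapprox nJq\zeta$ patches. The last step uses $nJq\zeta\ge L^{-C}N^{1-1/m}$. Each set $\{R>t\}$ belongs to $\mathcal B$. Writing $R=\int_0^\zeta\mathbf 1\{R>t\}\,dt$ and using (12) and $\mathbf 1\in\mathcal V$, we get

$$Jq^2\,\|P\Phi(\ell)\|\le\int_0^\zeta CL\,|\{R>t\}|^{1/2}dt\lessapprox\zeta^{3/2}\sqrt{nJq}.$$

If $\zeta\ge1/2$, take $R=\phi(\ell)$. By (15) it is at most $CL$ on $\Omega$, and by (12) it is nonzero on at most $3nJq$ patches. The same final bound follows.

Since $\zeta\lessapprox N^{-1/m}q/p$, the powers of $q$ cancel, and

$$\|P\Phi(\ell)\|\lessapprox N^{-\frac3{2m}}\,p^{-3/2}\sqrt{n/J}=n/\Gamma.\qquad\square$$

### C.4. Random Labels

Let $\mathbf f=(f_\theta(x_i))_{i\le n}$. By Lemma C.2,

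$$P\mathbf f=\sum_kv_ks_kq(\ell_k)^2\,P\Phi(\ell_k).$$

There are at most $(nJ)^C$ activation patterns on the patches. For each pattern, the vectors $P\Phi(\ell)$ lie in one subspace of dimension at most $m+1$. Let $y$ be a uniform sign vector. By Hoeffding's inequality, with high probability its projection onto each of these subspaces has norm at most $C\sqrt L$. Then, for all $\theta$,

$$\langle y,P\mathbf f\rangle\lessapprox\|\theta\|_\mu\,n/\Gamma.\tag{16}$$

Comparison with a Gaussian vector gives $\mathbb E\exp(\|y-Py\|^2/4)\le2^{\dim\mathcal V/2}$. Hence $\|Py\|^2\ge n-10n/L$, except with probability at most $e^{-n/L}$. Finally,

$$2n\mathcal L(\theta)\ge\|P\mathbf f-Py\|^2\ge\|Py\|^2-2\langle y,P\mathbf f\rangle .$$

Combining this with (16) and Lemma C.1 proves the claim. □

## D. Proof of Theorem 4.2

We have $\eta\Gamma=(n/n_\star)^{(m+3)/(2m)}$ and $1/\eta\le2/\eta-1\le2/\eta$. Part (a) therefore follows from Theorem 4.1(a).

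For (b), let $\mathcal F=\{f_\theta:\|\theta\|_\mu\le C/\eta\}$. This class does not depend on the sample. By Lemma C.1, on $\mathcal E$ it contains every BEoS network. By symmetrization and contraction, the expected worst gap is at most a constant times the Rademacher complexity of the clipped class, plus $Cn^{-1/2}+C\,\mathbb P(\mathcal E^c)$. It remains to bound the empirical Rademacher complexity on $\mathcal E$.

The argument for (16) also applies to a standard Gaussian vector $g$. For $C_1$ large it gives

$$\mathbb E_g\sup_{f\in\mathcal F}\langle g,P\mathbf f\rangle\le L^C\frac n{\eta\Gamma}\le\frac nL .$$

By Sudakov's inequality, the vectors $P\mathbf f$ have a Euclidean $\sqrt{n/L}$-net of log-cardinality at most $Cn/L$.

For each center $\mathbf c$, the clipped affine space $\mathbf c+\mathcal V$ has pseudo-dimension at most $4n/L$. A class with values in $[-1,1]$ and pseudo-dimension at most $d$ has empirical $L^2$ covering numbers at most $(C/\delta)^{Cd}$ at scale $\delta$ (Haussler, 1992). Clipping is $1$-Lipschitz, so the clipped output vectors of $\mathcal F$ have a $2\sqrt{n/L}$-net of log-cardinality at most $C(n/L)\log L$. The maximal inequality for finite classes now bounds the Rademacher complexity by $C\sqrt{(\log L)/L}$. □

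**The threshold lies in the range (2).** We claim that $n_\star(Jp)^2\ge Jp^{(3-m)/(m+3)}\ge J^{1/6}$ for large $J$. This is immediate for $m\ge3$. For $m=1$ it follows from $p=1/(2J)$.

For $m=2$, let $\tau$ be small. By (F1), every point of $(1-\sqrt\tau)\{\rho\ge\tau\}$ is the center of a disk of radius $c\sqrt\tau$ inside $\{\rho\ge\tau\}$. Its depth is therefore at least $c\tau^2$. The remaining points have mass at most $C\sqrt\tau\log^2(1/\tau)$. Thus $W(q)\le Cq^{1/4}\log^2(1/q)$, so $p\ge J^{-4-o(1)}$, and the claim follows.

When $\eta\ge1/J$, the value $n_\star$ is at most a power of $J$. Hence (2) holds for all $n$ between $n_\star J^{-1/7}$ and $n_\star J$, once $J$ is large.
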